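\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thh}{\widehat{\theta}}
\newcommand{\tauh}{\widehat{\tau}}
\newcommand{\etah}{\widehat{\eta}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cond}[1]{\textup{\textbf{(#1)}}}
\DeclareMathOperator{\var}{var}

\begin{document}

\begin{center}
{\bf\LARGE How far can the jackknife variance be trusted?\\[4pt]
Sharp dimension thresholds for $Z$-estimators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Jackknife standard errors require only the ability to refit an estimator. For functionals of a $d$-dimensional $Z$-estimator based on $n$ observations, Lin, Su, Mou, Ding and Wainwright proved their consistency when $n$ is polynomially larger than $d^{3/2}$, and asked how far this can be relaxed. We show that under their conditions, with the constants held fixed, consistency is guaranteed if and only if $d\log n/n\to0$. In this range a non-degenerate plug-in estimate is also asymptotically normal about its own mean. We then construct examples showing what this nearly linear scaling depends on. If the functional has H\"older smoothness $s\in(1,2)$, the exact requirement becomes $n\gg d^{s/(2s-2)}$. If the tail bound on the second derivative of the estimating function holds at each parameter value, but not for its supremum, the threshold is $d^{5/4}$. If that bound is replaced by Lipschitz continuity of the population Jacobian, the threshold is $d^2$. The last two thresholds are sharp up to logarithms, and all are worst-case over problems that may change with $n$. The three polynomial lower bounds use sub-Gaussian data on a well-separated lattice. In each, the estimator is $\sqrt n$-consistent and asymptotically normal while its standard error fails.
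\end{abstract}

\section{Introduction}

A jackknife confidence interval uses the same $n$ refits twice: their average corrects the center of the interval, and their spread sets its width. These two uses need not tolerate the same number of parameters. The purpose of this paper is to find the dimension at which the second one breaks down.

We work with general $Z$-estimators. Let $Z_1,\dots,Z_n$ be i.i.d., let $\theta^*\in\R^d$ solve $\E[h(Z,\theta^*)]=0$, and let $\thh$ solve $\sum_{j}h(Z_j,\theta)=0$. Write $\thh^{(-i)}$ for the solution computed without $Z_i$. For a real-valued functional $\tau$, set $\tauh=\tau(\thh)$ and $\tauh^{(-i)}=\tau(\thh^{(-i)})$. The jackknife variance estimate is
\begin{equation}\label{eq:V}
\Vh^2:=\frac{n-1}{n}\sum_{i=1}^n\Big(\tauh^{(-i)}-\frac1n\sum_{j=1}^n\tauh^{(-j)}\Big)^2 .
\end{equation}
We call it \emph{consistent} if $n\Vh^2-\nu^2\to0$ in probability, where $\nu^2$ is the delta-method variance.

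\subsection{From a sufficient condition to sharp thresholds}

\paragraph{The open window:}
Lin et al.~\cite{Lin24} proved that both uses of the jackknife are valid when $n\ge d^{3/2+\delta}$ for some $\delta>0$. For the center, their exponent cannot be lowered under their assumptions. Koltchinskii and Zhilova~\cite[Theorem 2.2]{KZ21} showed that the worst-case minimax error for a functional of a Gaussian mean with three derivatives is at least of order $(d/n)^{3/2}$. For the width, the known obstruction lies much further out. When $d/n$ tends to a constant in $(0,1)$, El Karoui and Purdom~\cite{EP18} showed that the jackknife inflates the variance of least squares with Gaussian design by the factor $1/(1-d/n)$. What happens between $n\asymp d$ and $n\asymp d^{3/2}$ is posed as a question in~\cite[Section 2.4]{Lin24}.

Other work either fixes the dimension~\cite{Ree78,SW89} or uses special structure, such as linear models~\cite{SW87} or a linear first stage~\cite{CJM19}. Leave-one-out expansions and normality about the mean are available in proportional dimension for regression $M$-estimators~\cite{ElK13,LBE18}, where each observation contributes a rank-one Jacobian. Chang and Kuchibhotla~\cite{CK26} obtain asymptotic normality for projection parameters and precision matrix functionals when $d\log^2(en)=o(n)$, using sample splitting and explicit derivatives. These results do not cover the statistic~\eqref{eq:V} for general estimating equations in growing dimension.

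\paragraph{Nearly linear dimension suffices:}
Our first result shows that the conditions of~\cite{Lin24} give consistency whenever $d\log n/n\to0$. This is the whole range in which those conditions force $\thh$ to converge. The proof needs no convexity, no single-index structure and no third derivative.

\paragraph{Where the polynomial barriers are:}
Our second group of results shows that the remaining smoothness assumptions cannot be weakened for free. The table lists the thresholds, under the tail and convergence conditions of Section~\ref{sec:cond}.
\begin{center}
\begin{tabular}{llll}
\toprule
Control of $\nabla^2h$ & Smoothness of $\tau$ & Threshold for $n$ & Sharpness\\
\midrule
tails of the supremum over $\theta$ & $s\ge2$ & $d\log d$ & exact\\
tails of the supremum over $\theta$ & $1<s<2$ & $d^{s/(2s-2)}$ & exact\\
tails at each fixed $\theta$ & $s\ge2$ & $d^{5/4}$ & up to logarithms\\
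expectation only & $s\ge2$ & $d^2$ & up to logarithms\\
\bottomrule
\end{tabular}
\end{center}

The polynomial lower bounds share one mechanism. Deleting an observation moves $\thh$ by about $\sqrt d/n$, whereas the change in $\tauh$ that the jackknife must measure is only of order $1/n$. We build sub-Gaussian data whose distinct sums are separated by order $\sqrt d$, so that a smooth function can respond to the full length of the step. Oscillation at the spacing of the sample lattice was used by Jiao and Han~\cite{JH20} to defeat jackknife bias corrections in the binomial model. Our constructions carry that idea to high dimensions.

\paragraph{Notation:}
We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of matrices and tensors. The output direction comes first in $\nabla h[u,v]=u^\top(\nabla h)v$ and $\nabla^2h[u,v,w]=v^\top(\nabla^2\ip{u}{h})w$. The Orlicz norm is $\|X\|_{\psi_\beta}=\inf\{\lambda>0:\E \exp(|X/\lambda|^\beta)\le2\}$. Constants $c,C>0$ may change between appearances and never depend on $(n,d)$. We assume $n\ge3$ and $d\le n$, and put
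\[
\ell:=\log n,\qquad D:=d+\ell,\qquad \eps:=\sqrt{D\ell/n},\qquad \kappa_s:=d^{s/2}/n^{s-1}.
\]

\section{Main results}

Section~\ref{sec:cond} states the assumptions and Section~\ref{sec:upper} gives the finite-sample guarantee. Sections~\ref{sec:rough} and~\ref{sec:curv} give the lower bounds.

\subsection{Regularity conditions and an example}\label{sec:cond}

The parameter set $\Theta\ni\theta^*$ is open, convex and contained in a ball of radius $\rho$. All estimates take values in $\Theta$, and $\thh^{(-i)}$ does not depend on $Z_i$. Each map $h(z,\cdot)$ is twice continuously differentiable. Define $H(\theta)=\E h(Z,\theta)$ and $J=\E\nabla h(Z,\theta^*)$. Below, $u,v,w$ range over unit vectors.

\paragraph{Basic conditions:}
\begin{description}
\item[($s$-Smooth)] Here $s>1$. With $j=\lceil s\rceil-1$, the derivatives of $\tau$ of orders $1,\dots,j$ have norm at most $L$, and $\|\nabla^j\tau(\theta)-\nabla^j\tau(\theta')\|\le L\|\theta-\theta'\|^{s-j}$.
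\item[(Tail)] For each $\theta\in\Theta$, both $\ip{u}{h(Z,\theta)}$ and $\nabla h(Z,\theta)[u,v]$ have $\psi_1$-norm at most $\sigma$.
\item[(Conv)] The least singular value of $J$ is at least $\gamma>0$. Each of the estimates $\thh,\thh^{(-1)},\dots,\thh^{(-n)}$, with probability at least $1-n^{-11}$, solves its equation and lies within $C_0\eps$ of $\theta^*$.
\end{description}

\paragraph{Curvature conditions:}
We compare three assumptions. Up to a change of constant, each implies the next.
\begin{description}
\item[(Env)] $\big\|\sup_{\theta\in\Theta}|\nabla^2h(Z,\theta)[u,v,w]|\big\|_{\psi_{2/3}}\le\sigma$.
\item[(Point)] $\sup_{\theta\in\Theta}\big\|\nabla^2h(Z,\theta)[u,v,w]\big\|_{\psi_{2/3}}\le\sigma$.
\item[(Mean)] The map $\theta\mapsto\E\nabla h(Z,\theta)$ is $\sigma$-Lipschitz.
\end{description}

The hypotheses of~\cite{Lin24}, applied at sample sizes $n$ and $n-1$, include \cond{3-Smooth}, \cond{Tail}, \cond{Conv} and \cond{Env}, as well as a bound on $\nabla^3h$. As in that paper, the problem may change with $n$, and the same pair $(h,\tau)$ is used for the full sample and all refits. In asymptotic statements we hold $s,L,\sigma,\gamma,\rho,C_0$ fixed, and $c,C$ may depend on them.

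\begin{example}[Regression and weighting]
For $h(Z,\theta)=Xf(Y,\ip{X}{\theta})$ with $\partial_2^2f$ bounded, the supremum in \cond{Env} is at most $C|\ip Xu\ip Xv\ip Xw|$. The condition therefore holds for sub-Gaussian covariates. Sufficient conditions for the tail, convergence and envelope assumptions are given in~\cite{Lin24} for linear models, generalized linear models, and inverse propensity weighting under strong overlap. Theorem~\ref{thm:upper} applies in each of those settings. \hfill$\clubsuit$
\end{example}

\subsection{A non-asymptotic bound and its consequences}\label{sec:upper}

Define the influence values and their standardized sum by
\[
\eta:=-J^{-\top}\nabla\tau(\theta^*),\qquad \phi_i:=\ip{\eta}{h(Z_i,\theta^*)},\qquad W_n:=\frac1{\sqrt n}\sum_{i=1}^n\phi_i,
\]
so that $\nu^2=\E\phi_1^2$. Their black-box counterparts are $y_i:=n(\tauh-\tauh^{(-i)})$.

\begin{theorem}\label{thm:upper}
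Let $s\in(1,2]$, and assume \cond{$s$-Smooth}, \cond{Tail}, \cond{Conv} and \cond{Env}. There are constants $c,C$ such that, if $\eps\le c$, then
\begin{equation}\label{eq:main}
\max_{i}\|y_i-\phi_i\|_{L^2}\le C\zeta,\qquad\text{where }\zeta:=\eps^{s-1}+\kappa_s .
\end{equation}
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf1}.

\begin{corollary}[Variance and fluctuations]\label{cor:var}
If the conditions of Theorem~\ref{thm:upper} hold and $\zeta\le1$, then
\[
\E|n\Vh^2-\nu^2|\le C\zeta\qquad\text{and}\qquad\big\|\sqrt n(\tauh-\E\tauh)-W_n\big\|_{L^2}\le C\zeta .
\]
If moreover $\zeta\to0$ and $\liminf\nu>0$, then $(\tauh-\E\tauh)/\Vh$ converges in law to $\mathcal N(0,1)$.
\end{corollary}

For $s=2$ we have $\kappa_2=d/n$, so $\zeta\to0$ exactly when $d\log n/n\to0$. Throughout this range, bias is the only obstacle to normal inference based on $\tauh$ and $\Vh$.

The difficulty is that the tensor $n^{-1}\sum_j\nabla^2h(Z_j,\theta)$ can have norm of order $d^{3/2}/n$, even for Gaussian covariates. We need to control it in only one output direction, the empirical version of $\eta$. However, that direction depends on the data, and its stability depends on the same tensor. We resolve this circularity by deleting the $k$ observations that contribute most, for a whole range of $k$ at once.

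\subsection{Lower bounds for less smooth functionals}\label{sec:rough}

The term $\kappa_s$ is already unavoidable for a functional of a sample mean. The same example limits iterated bias correction. Let $\bar T_{n-j}$ be the average of the plug-in estimates over all subsamples of size $n-j$. The jackknife of order $k$~\cite{SGO71} is
\[
\tauh^{[k]}:=\sum_{j=0}^k\frac{(-1)^j(n-j)^k}{j!\,(k-j)!}\,\bar T_{n-j}.
\]
Its weights sum to one, and $k=1$ gives the ordinary correction.

\begin{theorem}\label{thm:rough}
Fix $s>1$ and an integer $k\ge1$, and let $d\to\infty$. There are problems with $h(Z,\theta)=Z-\theta$, uniformly sub-Gaussian $Z$ and $\nu=1$ that satisfy \cond{$s$-Smooth}, \cond{Tail}, \cond{Conv} and \cond{Env}, and for which
\begin{subequations}
\begin{align}
\sqrt n\,(\tauh-\tau(\theta^*))&=W_n+o_P(1),\label{eq:r1}\\
n\Vh^2&=(1+\kappa_s^2)(1+o_P(1)),\label{eq:r2}\\
\tauh^{[k]}-\tau(\theta^*)&=\frac{W_n}{\sqrt n}+\varsigma\,\frac{n^{k-1}\kappa_s}{k!}\,(1+o_P(1)).\label{eq:r3}
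\end{align}
\end{subequations}
Here $W_n$ is standard normal and $\varsigma$ is an independent fair sign.
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf2}.

\begin{corollary}[Exact thresholds]\label{cor:iff}
Fix $s>1$ and a sequence $d=d_n$. The jackknife variance is consistent for every sequence of problems satisfying \cond{$s$-Smooth}, \cond{Tail}, \cond{Conv} and \cond{Env} if and only if
\[
\frac{d^{s/(2s-2)}}{n}\to0\quad\text{when }s<2,\qquad\qquad \frac{d\log n}{n}\to0\quad\text{when }s\ge2 .
\]
The second criterion is also necessary and sufficient under the full hypotheses of~\textup{\cite{Lin24}} with fixed constants.
\end{corollary}

The logarithm is necessary for an elementary reason. Once $d\log n\asymp n$, condition \cond{Conv} allows the solver to switch between distant roots.

The polynomial threshold has a different source, and it is invisible for Gaussian means. To see this, let $Z\sim\mathcal N(\theta^*,I)$, let $\tau$ satisfy \cond{$s$-Smooth} on $\R^d$ with $s\le2$, and put $f=\tau-\ip{\nabla\tau(\theta^*)}{\cdot}$. Given the sample mean $\bar Z$, each leave-one-out mean has law $\mathcal N(\bar Z,I/(n(n-1)))$. By the Gaussian Poincar\'e inequality, the statistic $n\Vh^2$ computed from $f$ has expectation at most $L^2(d/(n-1))^{s-1}$. Hence $d=o(n)$ suffices in that model.

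Finally, take $s=3$, so that the example meets the smoothness and tail assumptions of~\cite{Lin24}. By~\eqref{eq:r3}, the second-order jackknife has an extra error of order $d^{3/2}/n$. It is therefore $\sqrt n$-consistent only when $d^3=O(n)$, a stronger requirement than the plug-in estimate has.

\subsection{Thresholds under weaker curvature conditions}\label{sec:curv}

Condition \cond{Point} has the same form as \cond{Tail}, and differs from \cond{Env} only in the position of the supremum. This difference changes the exponent.

\begin{theorem}\label{thm:curv}
Consider problems satisfying \cond{2-Smooth}, \cond{Tail} and \cond{Conv}.
\begin{enumerate}
\item[(a)] Under \cond{Point}, the jackknife variance is consistent if $d^{5/4}(\log n)^{3/4}/n\to0$. For any $d\to\infty$ with $d=o(n)$, there are such problems with
\[
n\Vh^2\ge(1+d^5/n^4)(1-o(1))\quad\text{with probability at least }e^{-1}-o(1).
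\]
\item[(b)] Under \cond{Mean}, the jackknife variance is consistent if $d^2\log n/n\to0$. For any $d\to\infty$ with $d=o(n)$, there are such problems with
\[
n\Vh^2\ge(1+c\,d^2/n)(1-o(1))\quad\text{with probability }1-o(1).
\]
\end{enumerate}
In both examples $\tau$ is a coordinate, $H(\theta)=-\theta$, and every sample equation has exactly one root in $\R^d$. Moreover $\nu\to1$, and $\sqrt n(\tauh-\tau(\theta^*))$ converges in law to $\mathcal N(0,1)$.
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf3}.

\section{Proofs}

We prove the three theorems in order, and then the corollaries. Three auxiliary lemmas are proved in the appendices.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf1}

Write $\alpha=s-1$, $h_j=h(Z_j,\cdot)$ and $\bar\kappa=D^{s/2}/n^{\alpha}$. Note that $\bar\kappa\le C\zeta$. We first define refits for arbitrary deleted sets, then reduce the theorem to a curvature bound, and finally prove that bound.

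\subsubsection{Refitting after deleting a set}

The set $\{\theta\in\Theta:\|\theta-\theta^*\|\le C_0\eps\}$ is an increasing union of compact convex sets containing $\theta^*$. By \cond{Conv}, we can fix one of them, $K$, such that the event $\mathcal E_0$ that all $n+1$ estimates solve their equations and lie in $K$ has probability at least $1-3n^{-10}$.

For $S\subseteq[n]$, put $H_{-S}=n^{-1}\sum_{j\notin S}h_j$, and let $H_n=H_{-\emptyset}$. Call $S$ \emph{regular} if
\[
\sup_{\theta\in K}\|\nabla H_{-S}(\theta)-J\|\le C_1\eps .
\]
Here $C_1$ is a sufficiently large constant, and we take $\eps$ small enough that $C_1\eps\le\gamma/2$. Let $\Pi_K$ be the projection onto $K$. For regular $S$, the map $\theta\mapsto\Pi_K(\theta-J^{-1}H_{-S}(\theta))$ is a $1/2$-contraction of $K$. Its fixed point $\theta_S$ satisfies
\begin{equation}\label{eq:contract}
\|\theta-\theta_S\|\le(2/\gamma)\|H_{-S}(\theta)\|\qquad\text{for all }\theta\in K .
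\end{equation}
Set $\eta_S=-\nabla H_{-S}(\theta_S)^{-\top}\nabla\tau(\theta_S)$. If $S$ is not regular, set $(\theta_S,\eta_S)=(\theta^*,\eta)$.

The pair $(\theta_S,\eta_S)$ is independent of $(Z_j)_{j\in S}$, and always satisfies
\begin{equation}\label{eq:close}
\|\theta_S-\theta^*\|+\|\eta_S-\eta\|\le C\eps^\alpha .
\end{equation}
We abbreviate $\etah=\eta_\emptyset$, $\theta_i=\theta_{\{i\}}$ and $\eta_i=\eta_{\{i\}}$. If $\mathcal E_0$ occurs and all sets of size at most one are regular, then~\eqref{eq:contract} gives $\theta_\emptyset=\thh$ and $\theta_i=\thh^{(-i)}$.

\subsubsection{Reduction to a curvature bound}

\begin{lemma}\label{lem:one}
Assume \cond{$s$-Smooth} with $s\le2$, \cond{Tail}, \cond{Conv} and $\eps\le c$, and let $M\ge1$ be deterministic. Suppose that on an event $\mathcal E\subseteq\mathcal E_0$ of probability at least $1-n^{-8}$, all sets of size at most one are regular and
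\begin{equation}\label{eq:curv}
\big\|(\nabla H_n(\theta)-\nabla H_n(\thh))^\top\etah\big\|\le M(\|\theta-\thh\|+n^{-2})\qquad\text{for all }\theta\in K .
\end{equation}
Then $\|y_i-\phi_i\|_{L^2}\le C(\eps^\alpha+\bar\kappa+MD/n)$ for every $i$.
\end{lemma}

\begin{proof}
Put $\beta=\bar\kappa+MD/n$ and
\[
U_i=1+D^{-1/2}\big(\|h_i(\theta_i)\|+\|\nabla h_i(\theta_i)^\top\eta_i\|\big).
\]
Conditioning on the other observations and using \cond{Tail} gives $\E U_i^4\le C$.

Work on $\mathcal E$. Since $H_n(\theta_i)=h_i(\theta_i)/n$, inequality~\eqref{eq:contract} yields $\|\theta_i-\thh\|+n^{-2}\le C\sqrt D\,U_i/n$. The function $\mathcal L=\tau+\ip{\etah}{H_n}$ has zero gradient at $\thh$. By~\eqref{eq:curv} and H\"older continuity of $\nabla\tau$, we have $\|\nabla\mathcal L\|\le C\beta U_i/\sqrt D$ on the segment from $\thh$ to $\theta_i$. Therefore
\[
|y_i-\ip{\etah}{h_i(\theta_i)}|=n|\mathcal L(\theta_i)-\mathcal L(\thh)|\le C\beta U_i^2 .
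\]
The definition of $\eta_i$ gives the identity
\[
\nabla H_n(\theta_i)^\top(\etah-\eta_i)=\nabla\mathcal L(\theta_i)-n^{-1}\nabla h_i(\theta_i)^\top\eta_i .
\]
Hence $\|\etah-\eta_i\|\le C\beta U_i/\sqrt D$, and so $|y_i-\ip{\eta_i}{h_i(\theta_i)}|\le C\beta U_i^2$ on $\mathcal E$.

Next, on the whole probability space,
\begin{equation}\label{eq:last}
\ip{\eta_i}{h_i(\theta_i)}-\phi_i=\ip{\eta_i-\eta}{h_i(\theta_i)}+\int_0^1\nabla h_i(\theta^*+t(\theta_i-\theta^*))[\eta,\theta_i-\theta^*]\,dt .
\end{equation}
By independence, \cond{Tail} and~\eqref{eq:close}, this has $L^2$-norm at most $C\eps^\alpha$. Finally, $|y_i|\le2L\rho n$ and $\E\phi_i^4\le C$, so the complement of $\mathcal E$ contributes at most $Cn^{-2}$ to $\|y_i-\phi_i\|_{L^2}$.
\end{proof}

\subsubsection{Bounds that hold for all deleted sets}

We use two probabilistic facts, both proved in Appendix~\ref{app:prob}.

\begin{lemma}[Jacobians]\label{lem:jac}
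Under the conditions of Theorem~\ref{thm:upper}, with probability at least $1-2n^{-10}$, every $S$ with $|S|\le D$ is regular and satisfies
\begin{equation}\label{eq:jac}
\sum_{j\in S}|\nabla h_j(\theta)[u,v]|\le CD\ell\qquad\text{for all }\theta\in K\text{ and unit }u,v .
\end{equation}
\end{lemma}

\begin{lemma}[Order statistics of random seminorms]\label{lem:order}
Let $1\le p\le q\le3$ be integers. Let $F_1,\dots,F_k$ be independent random functions on $(\R^d)^p$, each a seminorm in every argument. Suppose that $\|F_j(v_1,\dots,v_p)\|_{\psi_{2/q}}\le1$ for all fixed unit vectors. For $t\ge1$, with probability at least $1-e^{-kt}$, the following holds for all unit $v_1,\dots,v_p$: fewer than $k/4$ indices $j$ satisfy
\[
F_j(v_1,\dots,v_p)>C\,t^{(q-p)/2}(t+d/k)^{p/2}.
\]
\end{lemma}

Define $N_j(u,v,w)=\sup_{\theta\in\Theta}|\nabla^2h_j(\theta)[u,v,w]|$. This is almost surely a finite seminorm in each argument. Let $m=\lfloor D/\ell\rfloor\ge1$.

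For each set $S$ of size $k\ge1$, condition on the observations outside $S$ and apply Lemma~\ref{lem:order} with $t=\log(en/k)+12\ell/k$. We have $\binom nke^{-kt}\le n^{-12}$, and $t\le14\ell\le14D/k$ when $k\le m$. A union bound gives an event of probability at least $1-4n^{-11}$ with the following property. For every $S$ and all unit $u,v,w$, each of these inequalities fails for fewer than a quarter of the indices $j\in S$:
\begin{subequations}
\begin{align}
|\ip{v}{h_j(\theta_S)}|&\le C\sqrt{D\ell/k}&&(k\le m),\label{eq:F1}\\
|\nabla h_j(\theta_S)[\eta_S,v]|&\le C\sqrt{D\ell/k}&&(k\le m),\label{eq:F2}\\
N_j(\eta_S,v,w)&\le C\sqrt\ell\,D/k&&(k\le m),\label{eq:F3}\\
N_j(u,v,w)&\le C\{D/k+\log(en/k)\}^{3/2}&&(k\le n).\label{eq:F4}
\end{align}
\end{subequations}
Likewise, if $k$ nonnegative numbers have sum at most $b>0$, fewer than a quarter of them exceed $4b/k$. Any three statements of this type thus hold together for at least one $j\in S$.

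Let $\mathcal E$ be the intersection of this event, the event of Lemma~\ref{lem:jac}, and $\mathcal E_0$. Since $\eps\le c$ forces $n$ to be large, $\Prob(\mathcal E)\ge1-n^{-8}$.

\subsubsection{Controlling the curvature}

The argument in this subsection is deterministic on $\mathcal E$. Our goal is to bound
\[
\widehat M:=\sup_{\|v\|=\|w\|=1}\frac1n\sum_{j=1}^nN_j(\etah,v,w).
\]
Let $a_k,b_k,c_k$ be the suprema, over unit $v,w$, of the $k$th largest entry of the three lists
\[
\big(|\ip{v}{h_j(\thh)}|\big)_{j\le n},\qquad\big(|\nabla h_j(\thh)[\etah,v]|\big)_{j\le n},\qquad\big(N_j(\etah,v,w)\big)_{j\le n},
\]
respectively. Put $\omega=\sqrt{D\ell}/n\le1$.

\paragraph{Step 1: stability of $\theta_S$.}
Let $A=\max_{k\le m}a_k\sqrt{k/(D\ell)}$, which is finite. For $|S|=k\le m$, inequality~\eqref{eq:contract} gives
\[
\|\thh-\theta_S\|\le\frac Cn\Big\|\sum_{j\in S}h_j(\thh)\Big\|\le\frac Cn\sum_{i\le k}a_i\le CA\sqrt k\,\omega .
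\]
Fix $v$, and let $S$ index the $k$ largest entries of the first list. Integrating~\eqref{eq:jac} along a segment shows that
\[
\sum_{j\in S}|\ip{v}{h_j(\thh)-h_j(\theta_S)}|\le CD\ell\,A\sqrt k\,\omega .
\]
Choose $j\in S$ that satisfies~\eqref{eq:F1} and whose summand is at most $4/k$ times this bound. Its entry is at least the $k$th largest, so taking the supremum over $v$ gives $a_k\le C\sqrt{D\ell/k}\,(1+\eps^2A)$. Thus $A\le C(1+\eps^2A)$. For small $\eps$ we conclude that $A\le C$, and hence
\begin{equation}\label{eq:stab}
\|\thh-\theta_S\|\le C\sqrt{|S|}\,\omega\qquad\text{whenever }|S|\le m .
\end{equation}

\paragraph{Step 2: stability of $\eta_S$.}
Let $Q=\max_{1\le|S|\le m}\|\etah-\eta_S\|/\sqrt{|S|}$. Fix $v$ and $k\le m$, and let $S$ index the $k$ largest entries of the second list. For $j\in S$,
\[
|\nabla h_j(\thh)[\etah,v]|\le|\nabla h_j(\theta_S)[\eta_S,v]|+N_j(\eta_S,v,\thh-\theta_S)+|\nabla h_j(\thh)[\etah-\eta_S,v]| .
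\]
We bound these terms at a common index, using~\eqref{eq:F2} for the first, \eqref{eq:F3} and~\eqref{eq:stab} for the second, and~\eqref{eq:jac} for the third. The result is
\[
b_k\le\frac{C}{\sqrt k}\big(\sqrt{D\ell}+D\sqrt\ell\,\omega+D\ell\,Q\big)\le\frac{Cn}{\sqrt k}(\omega+\eps^2Q).
\]
For any $S$ of size $k\le m$, the definitions of $\eta_S$ and $\etah$ give
\begin{multline*}
\nabla H_{-S}(\theta_S)^\top(\eta_S-\etah)=\nabla\tau(\thh)-\nabla\tau(\theta_S)+\frac1n\sum_{j\in S}\nabla h_j(\thh)^\top\etah\\
+\big(\nabla H_{-S}(\thh)-\nabla H_{-S}(\theta_S)\big)^\top\etah .
\end{multline*}
By~\eqref{eq:stab}, the right side has norm at most $C(\sqrt k\,\omega)^\alpha+n^{-1}\sum_{i\le k}b_i+C\widehat M\sqrt k\,\omega$. Since $S$ is regular, it follows that $Q\le C(\omega^\alpha+\eps^2Q+\widehat M\omega)$. For small $\eps$, therefore,
\begin{equation}\label{eq:Q}
Q\le C(\omega^\alpha+\widehat M\omega).
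\end{equation}

\paragraph{Step 3: the bound on $\widehat M$.}
Fix $v,w$ and $k\le m$, and let $S$ index the $k$ largest entries of the third list. We have $N_j(\etah,v,w)\le N_j(\eta_S,v,w)+N_j(\etah-\eta_S,v,w)$. Inequalities~\eqref{eq:F3} and~\eqref{eq:F4} then yield
\[
c_k\le C\sqrt\ell\,\frac Dk+C\Big(\frac Dk\Big)^{3/2}\sqrt k\,Q=C\frac Dk\big(\sqrt\ell+\sqrt D\,Q\big).
\]
For $k>m$ we use~\eqref{eq:F4} alone, together with $\|\etah\|\le C$. Since $m\ge D/(2\ell)$, this gives
\[
\sum_{k>m}c_k\le C(D^{3/2}m^{-1/2}+n)\le Cn .
\]
Summing over all $k$ and inserting~\eqref{eq:Q}, we find
\[
\widehat M\le\frac1n\sum_{k=1}^nc_k\le C+C\eps^2\big(\sqrt\ell+\sqrt D\,\omega^\alpha+\sqrt D\,\omega\,\widehat M\big).
\]
Now $\sqrt D\,\omega\le\eps^2$, so the last term can be moved to the left side. Also $\sqrt D\,\omega^\alpha=\bar\kappa\,\ell^{\alpha/2}$. Hence $\widehat M\le C\sqrt\ell\,(1+\bar\kappa)$.

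\subsubsection{Completing the argument}

Condition~\eqref{eq:curv} holds on $\mathcal E$ with $M=C\sqrt\ell\,(1+\bar\kappa)$, and $MD/n\le C\eps^2(1+\bar\kappa)$. Lemma~\ref{lem:one} now gives~\eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:rough}}\label{sec:pf2}

All three polynomial lower bounds use the following construction, proved in Appendix~\ref{app:lattice}.

\begin{lemma}[A smooth parity function]\label{lem:lattice}
For $d\ge26$ there are a lattice $\Lambda\subset\R^{d-1}$, a homomorphism $\chi:\Lambda\to\{\pm1\}$, a random vector $X\in\Lambda$ and a smooth function $g:\R^{d-1}\to[-1,1]$ with these properties, all constants being universal:
\begin{enumerate}
\item[(i)] $X$ is symmetric, $\|\ip uX\|_{\psi_2}\le C$ for unit $u$, $\E\|X\|^2\ge cd$, and $\chi(X)$ is a fair sign.
\item[(ii)] $g(\lambda+x)=\chi(\lambda)$ for $\lambda\in\Lambda$ and $\|x\|\le c\sqrt d$, and $\|\nabla^jg\|\le C_jd^{-j/2}$ for each $j\ge1$.
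\item[(iii)] If $G$ is standard Gaussian, then $\Prob(x-G\in\operatorname{supp}g)\le e^{-d}$ for every $x$.
\end{enumerate}
\end{lemma}

Let $\xi\sim\mathcal N(0,1)$ be independent of $X$. Write $\theta=(t,\mu)\in\R\times\R^{d-1}$, and put
\[
r=\sqrt d/n,\qquad\chi_i=\chi(X_i),\qquad\varsigma=\textstyle\prod_{i=1}^n\chi_i .
\]
A bar denotes a sample average.

We record one calculation for repeated use. The statistic $n\Vh^2$ is the sample variance of the numbers $(n-1)\tauh^{(-i)}$, and the sample covariance matrix of $(\xi_i,\chi_i)$ tends to the identity. Hence, for possibly random $b_0,b$ and $e_i$ with $n^{-1}\sum_ie_i^2=o_P(1+b^2)$,
\begin{equation}\label{eq:calc}
(n-1)\tauh^{(-i)}=b_0-\xi_i+b\chi_i+e_i\ \text{ for all }i\quad\Longrightarrow\quad n\Vh^2=(1+b^2)(1+o_P(1)).
\end{equation}

\paragraph{The example:}
Take $Z=(\xi,X)$ and $h(Z,\theta)=Z-\theta$, and define
\[
\tau(t,\mu)=t+r^sg(n\mu).
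\]
The $j$th derivative of the second term has norm at most $C_jr^{s-j}$. Interpolating between the orders $\lceil s\rceil-1$ and $\lceil s\rceil$ proves \cond{$s$-Smooth}. Conditions \cond{Tail} and \cond{Env} are immediate. We have $\theta^*=0$, $\tau(\theta^*)=r^s$ and $\phi_i=\xi_i$.

By sub-Gaussian concentration and a union bound, with probability at least $1-n^{-12}$, every subsample mean that omits at most $k$ observations has norm at most $C\sqrt{D/n}$. Let $\Theta$ be a centered ball of sufficiently large constant radius, and return $0$ whenever a root falls outside it. Then \cond{Conv} holds.

\paragraph{Evaluating the jackknife:}
If $I\subseteq[n]$ omits $j\le k$ observations, then $n\bar X_I=\sum_{i\in I}X_i+j\bar X_I$. On the event just described, the last term is bounded. Since $d\to\infty$, property (ii) eventually gives
\begin{equation}\label{eq:parity}
g(n\bar X_I)=\prod_{i\in I}\chi_i=\varsigma\prod_{i\notin I}\chi_i .
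\end{equation}
Thus $\tauh=\bar\xi+\varsigma r^s$. This proves~\eqref{eq:r1}, because $r^s\le n^{-s/2}$. Applying~\eqref{eq:calc} with $b=(n-1)\varsigma r^s$ proves~\eqref{eq:r2}, because $nr^s=\kappa_s$.

Finally, $\bar T_{n-j}=\bar\xi+\varsigma r^sP_j$, where $P_j$ is the average of the products of $j$ distinct signs $\chi_i$. We have $P_0=1$ and $\E P_j^2=1/\binom nj$. Every weight in $\tauh^{[k]}$ is $O(n^k)$, and the first equals $n^k/k!$. This proves~\eqref{eq:r3}. \qed

\subsection{Proof of Theorem~\ref{thm:curv}}\label{sec:pf3}

\subsubsection{Lower bounds}

We keep the notation and the choice of $\Theta$ from Section~\ref{sec:pf2}, and now take $\tau(t,\mu)=t$.

\paragraph{Part (a):}
Let $B$ equal $1$ or $-1$ with probability $1/(2n)$ each, and $0$ otherwise. Take $\xi,X,B$ and a standard Gaussian vector $G$ independent. Set $X'=X$ if $B=0$, and $X'=G$ otherwise. With $Z=(\xi,B,X')$ and $a=d^{5/2}/n^2\le\sqrt d$, define
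\[
h(Z,\theta)=\big(\xi-t+aB\,g(n\mu-X'),\ X'-\mu\big).
\]
The symmetry of $B$ gives $H(\theta)=-\theta$. The equations are triangular, so each has a unique root.

Fix $\mu$. By (iii), the term $aBg(n\mu-X')$ and its derivatives vanish outside an event of probability at most $e^{-d}$. By (ii), this term and its first two derivatives are bounded by
\[
a\le d,\qquad Ca/r=Cd^2/n\le Cd,\qquad Ca/r^2=Cd^{3/2},
\]
respectively. A variable that is bounded by $b$ and nonzero with probability at most $e^{-d}$ has $\psi_\beta$-norm at most $bd^{-1/\beta}$. This verifies \cond{Tail} and \cond{Point}. Also $|\nu^2-1|\le a^2e^{-d}\to0$.

Let $N$ count the indices with $B_j\ne0$. With probability at least $1-n^{-12}$ we have $N\le C\ell$. In each fit the term involving $g$ shifts $t$ by at most $aN/(n-1)$, so \cond{Conv} holds. Since $N=O_P(1)$ and $a=o(\sqrt n)$, we also have $\sqrt n\,\tauh=\sqrt n\,\bar\xi+o_P(1)$.

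The event $N=1$ has probability tending to $e^{-1}$. On it, let $j$ be the index with $B_j\ne0$. For $i\ne j$,
\[
n\bar X'_{-i}-X'_j=\sum_{l\ne i,j}X_l+\bar X'_{-i},
\]
where the subscript $-i$ means that observation $i$ is omitted. With probability tending to one, the last term is bounded uniformly in $i$. Property (ii) then gives
\[
(n-1)\tauh^{(-i)}=n\bar\xi-\xi_i+(aB_j\varsigma\chi_j)\,\chi_i\qquad(i\ne j).
\]
For $i=j$ the last term is absent. Thus~\eqref{eq:calc} applies with $|b|=a$ and a single nonzero error, $|e_j|=a$. Since $a^2=d^5/n^4$, the claim follows.

\paragraph{Part (b):}
Let $\pi(\mu)=\mu/\sqrt{d/n+\|\mu\|^2}$, so that $\|\pi\|\le1$ and $\|\nabla\pi\|\le\sqrt{n/d}$. With $Z=(\xi,X)$, define
\[
h(Z,\theta)=\big(\xi-t+r\,g(n\mu)\ip{X}{\pi(\mu)},\ X-\mu\big).
\]
Again the roots are unique and $H(\theta)=-\theta$, so \cond{Mean} holds. Since $\pi(0)=0$, we have $\nu=1$. The vector field $\mu\mapsto rg(n\mu)\pi(\mu)$ and its Jacobian are bounded by a constant, which gives \cond{Tail}.

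Put $f(x)=x^2/\sqrt{d/n+x^2}$. On $[0,\infty)$ this function is increasing, $2$-Lipschitz and at most $x$. On a subsample $I$, the root has
\[
t=\bar\xi_I+r\,g(n\bar X_I)f(\|\bar X_I\|).
\]
This gives \cond{Conv}, and also $\sqrt n(\tauh-\bar\xi)=O_P(d/n)=o_P(1)$.

By~\eqref{eq:parity}, the premise of~\eqref{eq:calc} holds with $b=(n-1)r\varsigma f(\|\bar X\|)$ and $|e_i|\le2\sqrt d\,\|\bar X_{-i}-\bar X\|$. The latter bound has second moment at most $Cd^2/n^2\to0$. By (i), the variable $\|\bar X\|^2$ has mean at least $cd/n$ and variance at most $C(d^2/n^3+d/n^2)=o(d^2/n^2)$. Hence $b^2\ge cd^2/n$ with probability tending to one, as required.

\subsubsection{Upper bounds}

Either growth condition implies $\eps\to0$. It is enough to show that $\max_i\|y_i-\phi_i\|_{L^2}\to0$, since the proof of Corollary~\ref{cor:var} uses only this bound and \cond{Tail}.

Both parts use the same chaining step. Let $\Delta$ be a random continuous pseudometric on $K$. Suppose that for each fixed pair and each $x\ge D$, we have $\Delta(\theta,\theta')\le\Omega(x)\|\theta-\theta'\|$ with probability at least $1-e^{-x}$. Suppose also that $\Omega$ is increasing and $\Omega(tx)\le t^2\Omega(x)$ for $t\ge1$.

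For $l\ge l_0=\lceil2\log_2n\rceil$, choose a $2^{-l}$-net $K_l\subseteq K$ with $\log|K_l|\le Cdl$. Apply the hypothesis with $x=CDl$ to all pairs in $K_l\cup K_{l+1}$, and take a union bound. Summing along successive nearest points shows that each $\theta$ is within $\Delta$-distance $C\Omega(D\ell)n^{-2}$ of its nearest point in $K_{l_0}$. So with probability at least $1-n^{-10}$,
\begin{equation}\label{eq:chain}
\Delta(\theta,\theta')\le C\Omega(D\ell)(\|\theta-\theta'\|+n^{-2})\qquad\text{for all }\theta,\theta'\in K .
\end{equation}

\paragraph{Part (a):}
Take
\[
\Delta(\theta,\theta')=\sup_{\|u\|=\|v\|=1}\frac1n\sum_j\big|(\nabla h_j(\theta)-\nabla h_j(\theta'))[u,v]\big| .
\]
By \cond{Point} and Minkowski's integral inequality, each summand has $L^p$-norm at most $Cp^{3/2}\|\theta-\theta'\|$ for all $p\ge1$. Its $\psi_{2/3}$-norm is therefore at most $C\|\theta-\theta'\|$.

Apply Lemma~\ref{lem:order} to all subsets of size $k$, with $t=\log(en/k)+2x/k$. Except with probability $ne^{-2x}\le e^{-x}$, the $k$th largest summand is at most $C\{x/k+\log(en/k)\}^{3/2}\|\theta-\theta'\|$ for all $k,u,v$. Summing over $k$, we may take $\Omega(x)=C(1+x^{3/2}/n)$.

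Bernstein's inequality~\cite[Theorem 2.8.1]{Ver18}, with a union bound over $K_{l_0}$ and $1/4$-nets of the spheres, gives $\|\nabla H_{-S}(\theta)-J\|\le C\eps$ for $\theta\in K_{l_0}$ and $|S|\le1$, except with probability $n^{-10}$. The bound~\eqref{eq:chain} extends this to all of $K$, so these sets are regular. It also gives~\eqref{eq:curv} with $M=C\{1+(D\ell)^{3/2}/n\}$. Lemma~\ref{lem:one} yields
\[
\|y_i-\phi_i\|_{L^2}\le C\big(\eps+D^{5/2}\ell^{3/2}/n^2\big)\to0 .
\]

\paragraph{Part (b):}
Take $\Delta(\theta,\theta')=\|(H_n-H)(\theta)-(H_n-H)(\theta')\|$. By \cond{Tail}, Bernstein's inequality and a net of the sphere, we may use $\Omega(x)=C(\sqrt{x/n}+x/n)$.

In this part, let $\theta_i$ equal $\thh^{(-i)}$ if that point lies in $K$, and $\theta^*$ otherwise. On $\mathcal E_0$, the bound~\eqref{eq:chain} and \cond{Mean} give
\[
\|h_i(\theta_i)/n-J(\theta_i-\thh)\|\le C\eps(\|\theta_i-\thh\|+n^{-2}).
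\]
It follows that $\|\theta_i-\thh\|\le C(1+\|h_i(\theta_i)\|)/n$. Since $\nabla\tau$ varies by at most $C\eps$ on $K$, we obtain
\[
|y_i-\ip{\eta}{h_i(\theta_i)}|\le C\eps(1+\|h_i(\theta_i)\|).
\]
Now use~\eqref{eq:last} with $\eta_i=\eta$, and treat the exceptional event as in Lemma~\ref{lem:one}. This gives $\|y_i-\phi_i\|_{L^2}\le C\eps\sqrt d\to0$. \qed

\subsection{Proofs of the corollaries}

\paragraph{Proof of Corollary~\ref{cor:var}:}
Define the seminorm $\mathcal S$ on $\R^n$ by $\mathcal S(x)^2=(n-1)n^{-2}\sum_i(x_i-\bar x)^2$. Then $n\Vh^2=\mathcal S(y)^2$, and Theorem~\ref{thm:upper} gives $\E\,\mathcal S(y-\phi)^2\le C\zeta^2$. Since $\E\phi_1^4\le C$, we have $\E|\mathcal S(\phi)^2-\nu^2|\le Cn^{-1/2}\le C\zeta$. The triangle and Cauchy--Schwarz inequalities give the first claim.

For the second, put $T=\tauh-n^{-1}\sum_j\phi_j$ and $T_i=\tauh^{(-i)}-n^{-1}\sum_{j\ne i}\phi_j$. The variable $T_i$ does not depend on $Z_i$, and $T-T_i=(y_i-\phi_i)/n$. The Efron--Stein inequality~\cite[Theorem 3.1]{BLM13} gives
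\[
\var(T)\le\sum_i\E(T-T_i)^2\le C\zeta^2/n .
\]
The limit law follows from Lyapunov's theorem and Slutsky's lemma. \qed

\paragraph{Proof of Corollary~\ref{cor:iff}:}
Sufficiency follows from Corollary~\ref{cor:var}, applied with smoothness $\min(s,2)$. If $s<2$ and $\kappa_s$ stays away from zero along a subsequence, then $d\to\infty$ along it, and~\eqref{eq:r2} shows inconsistency.

Now suppose that $d\log n\ge cn$ along a subsequence. Let $Z$ be a fair sign, let $\Theta$ be the centered ball of radius $4$, and take
\[
h(Z,\theta)=(Z-\theta_1,-\sin\theta_2,-\theta_3,\dots,-\theta_d),\qquad\tau(\theta)=\theta_1+\theta_2,\qquad\theta^*=0 .
\]
Let the solver choose $\theta_2=\pi$ when the product of its input signs is negative, and $\theta_2=0$ otherwise. All the smoothness and tail conditions hold. The error is always at most $4\le C_0\sqrt{d\log n/n}$, so the convergence condition holds at every confidence level. The choice made after deleting $Z_i$ changes with the sign of $Z_i$. Therefore $\Vh^2/n\to\pi^2/4$ in probability, while $\nu=1$. \qed

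\section{Discussion}

Under the assumptions of~\cite{Lin24}, the center and the width of a jackknife interval have different worst-case thresholds: $d^{3/2}$, up to logarithms, and $d\log d$. Within that model, any improvement in bias correction for a smoother subclass already has a consistent estimate of $\nu$ available, whenever $d\log n=o(n)$. Our examples mark the limits of this conclusion. A linear population equation, unique sample roots and a normal limit for the estimator do not together make the jackknife standard error correct.

Two logarithmic gaps remain. We have not determined whether $d=o(n)$ suffices under \cond{Env} when a stronger identification condition rules out switching between roots. Nor do we know whether the logarithms in Theorem~\ref{thm:curv} are needed.

The examples are worst-case constructions tuned to the step made by a single deletion. It would be useful to know how many observations must be deleted at once, as a function of $d$, to remove each of the polynomial barriers.

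\appendix

\section{Proofs: Auxiliary lemmas for Theorem~\ref{thm:upper}}\label{app:prob}

\subsection{Proof of Lemma~\ref{lem:jac}}

By \cond{Tail}, \cond{Env} and a union bound, except with probability $n^{-10}$, all entries of $\nabla h_j(\theta^*)$ and $\nabla^2h_j(\theta)$ are at most $n$ in absolute value, for every $j$ and $\theta$. The maps $(\theta,u,v)\mapsto\nabla h_j(\theta)[u,v]$ are then $Cn^4$-Lipschitz on the product of $K$ and two unit spheres.

Choose an $n^{-6}$-net of this product, of log-cardinality at most $Cd\ell$. Fix a net point and a set $S$. Bernstein's inequality and the exponential Markov inequality show that, except with probability $3e^{-x}$,
\[
|(\nabla H_n-\E\nabla H_n)(\theta)[u,v]|\le C\Big(\sqrt{\frac xn}+\frac xn\Big)\quad\text{and}\quad\sum_{j\in S}|\nabla h_j(\theta)[u,v]|\le\sigma(|S|+x).
\]
The choice $x=CD\ell$ permits a union bound over the net and all $|S|\le D$. Extending from the net by the Lipschitz bound proves~\eqref{eq:jac}.

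Since $\E\nabla h(Z,\cdot)$ is Lipschitz and $K$ has radius at most $C_0\eps$, we also get $\sup_K\|\nabla H_n-J\|\le C\eps$. By~\eqref{eq:jac}, deleting $S$ changes the Jacobian by at most $C\eps^2$. Hence $S$ is regular for a large enough $C_1$. \qed

\subsection{Proof of Lemma~\ref{lem:order}}

We replace a net by a shifted Gaussian measure. This device is familiar from the proof of the dual Sudakov inequality~\cite{LT91} and from PAC-Bayesian bounds for random matrices~\cite{Oli16}.

Let $\lambda=C_*t^{(q-p)/2}(t+d/k)^{p/2}$ and $b=\sqrt{kt}$. Let $\mathcal A$ be the random set of $x=(x_1,\dots,x_p)\in(\R^d)^p$ such that
\[
\max_i\|x_i\|\le b+3\sqrt d\qquad\text{and}\qquad\#\{j:F_j(x)>b^p\lambda\}\ge k/32 .
\]
Write $\Gamma$ for the standard Gaussian measure on $(\R^d)^p$.

Suppose that the conclusion fails at the unit vectors $v=(v_1,\dots,v_p)$. For any $z_1,\dots,z_p$, convexity in each argument gives
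\[
b^pF_j(v)\le\max_{\pm}F_j(bv_1\pm z_1,\dots,bv_p\pm z_p).
\]
There are at most eight sign patterns. One of them therefore has $F_j>b^p\lambda$ for at least $k/32$ indices. By Markov's inequality, the set where $\max_i\|z_i\|\le3\sqrt d$ has $\Gamma$-measure at least $2/3$. Symmetry now gives $\Gamma(\mathcal A-bv)\ge1/12$. The density of the shifted Gaussian with respect to $\Gamma$ has second moment $e^{pb^2}$, so the Cauchy--Schwarz inequality yields
\[
\Gamma(\mathcal A)\ge e^{-3kt}/144 .
\]

We now bound the expectation of $\Gamma(\mathcal A)$. Fix $x$ with $\max_i\|x_i\|\le b+3\sqrt d$. Since $(b+3\sqrt d)^2\le10(b^2+d)$, we have
\[
b^p\lambda\ge10^{-3/2}C_*\,t^{q/2}\prod_i\|x_i\| .
\]
Thus $\Prob(F_j(x)>b^p\lambda)\le2e^{-C't}$, where $C'\to\infty$ as $C_*\to\infty$. By independence and Fubini's theorem, $\E\,\Gamma(\mathcal A)\le2^k(2e^{-C't})^{k/32}$. Markov's inequality bounds the failure probability by
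\[
144\,e^{3kt}\,2^k(2e^{-C't})^{k/32}.
\]
For a large enough universal $C_*$, this is at most $e^{-kt}$. \qed

\section{The lattice construction: Proof of Lemma~\ref{lem:lattice}}\label{app:lattice}

Put $p=d-1\ge25$. The Minkowski--Hlawka theorem~\cite{Sie45} states that, for any centered ball in $\R^p$ of volume less than one, some lattice of covolume one has no nonzero point in the ball. The unit ball has volume at most $(2\pi e/p)^{p/2}$, and $2\pi e<25$. We can therefore choose $\Lambda$ of covolume one whose nonzero vectors have norm at least $\sqrt p/5\ge1$.

\paragraph{Proof of (i):}
Let $Y\in\Lambda$ have probabilities proportional to $e^{-\|\lambda\|^2/2}$. Following Banaszczyk~\cite{Ban93}, we use Poisson summation over the dual lattice $\Lambda^*$:
\[
\vartheta(x):=\sum_{\lambda\in\Lambda}e^{-\|\lambda-x\|^2/2}=(2\pi)^{p/2}\sum_{w\in\Lambda^*}e^{-2\pi^2\|w\|^2}\cos(2\pi\ip wx).
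\]
This shows that $\vartheta(x)\le\vartheta(0)$ and $\vartheta(0)\ge2$. Hence $\E e^{\ip xY}=e^{\|x\|^2/2}\vartheta(x)/\vartheta(0)\le e^{\|x\|^2/2}$, and $\Prob(Y=0)\le1/2$.

Every nonzero point of $2\Lambda$ can be written uniquely as $2^j\lambda$ with $j\ge1$ and $\lambda\in\Lambda\setminus2\Lambda$. For $\|\lambda\|\ge1$ we have $\sum_{j\ge1}e^{-4^j\|\lambda\|^2/2}\le e^{-\|\lambda\|^2/2}$. Consequently $\Prob(Y\notin2\Lambda)\ge1/4$.

A uniformly random homomorphism $\Lambda\to\{\pm1\}$ sends each point outside $2\Lambda$ to $-1$ with probability $1/2$. Some homomorphism $\chi$ therefore has $\Prob(\chi(Y)=-1)\ge1/8$. Let $X$ be zero with probability $1/2$, and otherwise have the law of $Y$ given $\chi(Y)=-1$. Then $X$ is symmetric, $\chi(X)$ is a fair sign, and $\E\|X\|^2\ge p/50$. Also $\Prob(|\ip uX|>t)\le8e^{-t^2/2}$ for unit $u$.

\paragraph{Proof of (ii):}
Fix a smooth $\varphi:\R\to[0,1]$ that equals one on $(-\infty,1/4]$ and zero on $[1,\infty)$. With $R=\sqrt p/100$, set
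\[
g(x)=\sum_{\lambda\in\Lambda}\chi(\lambda)\,\varphi\big(\|x-\lambda\|^2/R^2\big).
\]
The open balls $B(\lambda,10R)$ are disjoint, so near any point at most one summand is nonzero. Thus $g=\chi(\lambda)$ on $B(\lambda,R/2)$. The chain rule gives $\|\nabla^jg\|\le C_jR^{-j}$, with $C_j$ independent of the dimension.

\paragraph{Proof of (iii):}
Let $\Gamma$ be the standard Gaussian measure on $\R^p$. By symmetry of the ball,
\[
\Gamma(B(z,b))=(2\pi)^{-p/2}e^{-\|z\|^2/2}\int_{\|y\|<b}e^{-\|y\|^2/2}\cosh\ip zy\,dy .
\]
Take $b=10R$, substitute $y=10y'$, and use $\cosh(10t)\ge\cosh t$. This gives
\[
\Gamma(B(z,10R))\ge10^pe^{-p/200}\,\Gamma(B(z,R))\ge e^{2p}\,\Gamma(B(z,R)).
\]
Now sum over $z\in x-\Lambda$. The larger balls are disjoint, so their measures sum to at most one. Therefore $\Prob(x-G\in\operatorname{supp}g)\le e^{-2p}\le e^{-d}$. \qed

\end{document}
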